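\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\Hm}{\mathcal H}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{\bf Exceptional Delays for Regular Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng's Luenberger-like observer compensates an output delay in a regular
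linear system, provided that a range condition holds at that delay. We
study the delays at which the condition fails, and call them exceptional.
Let $h$ be a gauge with $h(r)/r$ nonincreasing. We prove that the
exceptional delays have zero Hausdorff $h$-measure for all systems with
finite-dimensional output if and only if
$\int_0^1\sqrt{h(r)}\,dr/r<\infty$. In the other direction, every set of
noninteger delays that is null for the gauge $\log^{-2}(1/r)$ consists of
exceptional delays for the unit string with a suitable gain, and this
gauge is optimal. With infinite-dimensional output, every $G_\delta$ set
of delays occurs, so the observer can be undefined for all delays. For the
wave equation in the unit ball with the collocated boundary gain, there is
no exceptional delay in odd dimensions, while in even dimensions the
exceptional delays are exactly $2,6,10,\ldots$. For a hanging chain with
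unit travel time, these delays are exceptional for every exponentially
detecting gain.
\end{abstract}

\section{Introduction}

Prediction has been the standard remedy for time delay since the work of
Smith \cite{Smith}. For finite-dimensional plants, Krstic and Smyshlyaev
\cite{KS} model the sensor delay by a transport equation and obtain an
observer of Luenberger type whose gains exist for every delay. For
infinite-dimensional plants, an observer followed by a separate predictor
is used in \cite{GXH,MG}, and cascades are decoupled by Sylvester equations
in \cite{Nat}.

Feng \cite{Feng} extends the observer of \cite{KS} to the regular linear
system
\begin{equation}\label{plant}
\dot z(t)=Az(t)+Bu(t),\qquad y(t)=C_\Lambda z(t-\mu),\qquad \mu>0,
\end{equation}
with output space $Y$. One takes a gain $F$ that detects $(A,C)$
exponentially and replaces it by $e^{\tilde A\mu}F$. The convergence
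theorem \cite[Theorem 7.1]{Feng} assumes that
\begin{equation}\label{cond}
(s-\tilde A)^{-1}e^{\tilde A\mu}FY\subset D(C_\Lambda)
\quad\text{for some }s\in\rho(A).
\end{equation}
This is automatic when $F$ or $C$ is bounded. In general,
\cite[Corollary 7.1]{Feng} asserts that it holds for almost every $\mu$.
A given device, however, has one particular delay, and it is not settled
there whether \eqref{cond} ever fails.

In this paper we ask which delays violate \eqref{cond}, and whether a
better choice of $F$ can remove them. Let $\E$ be the set of these delays.
The answer has three parts.

First, let $\dim Y<\infty$. Then $\E$ is far smaller than a general
Lebesgue null set. Among gauges with $h(r)/r$ nonincreasing, the Hausdorff
measure $\Hm^h(\E)$ always vanishes if and only if
\begin{equation}\label{test}
\int_0^1\sqrt{h(r)}\,\frac{dr}{r}<\infty .
\end{equation}
Every $\Hm^h$-null set of delays lies in the exceptional set of some such
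system if and only if
\begin{equation}\label{test2}
\liminf_{r\to0}h(r)\log^2(1/r)>0 .
\end{equation}
The extremal examples need only a vibrating string with boundary velocity
measurement, and gains arbitrarily close to the collocated one.

Second, when $\dim Y=\infty$, every $G_\delta$ subset of $(0,\infty)$ is an
exceptional set, including $(0,\infty)$ itself. So
\cite[Corollary 7.1]{Feng} needs a restriction on $Y$.

Third, exceptional delays occur in classical models. For the wave equation
in the unit ball with the collocated gain, $\E$ is empty in odd dimensions
and equals $\{2,6,10,\ldots\}$ in even dimensions. For the hanging chain no
exponentially detecting gain avoids these delays, and no change of the gain
in the delay line makes the error operator a generator.

The starting point is that \eqref{cond} is a one-sided Lebesgue point
condition on the step response, as regularity itself is at time zero
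\cite{WeissT}. This relates $\E$ to the exceptional sets of Beurling
\cite{Beurling}. Conditions \eqref{test} and \eqref{test2} are the
classical tests for logarithmic capacity \cite{Carleson,Taylor} with
$\sqrt h$ in place of $h$. Our upper bound is a Besov capacity estimate of
a familiar kind; see \cite{Netrusov,Karak,HP} for related results,
including logarithmic gauges. The constructions are more constrained,
because a bounded transfer function restricts the Fourier transform of the
step response pointwise and not only in mean. They use a sign-flipping idea
of Bang and Nazarov \cite{Bang,Nazarov}, together with the classical device
of placing different groups of covering intervals in different frequency
blocks \cite{EHP}. The result for arbitrary gains uses a Hermite--Biehler
type inequality \cite{Levin}. We know of no earlier study of the set $\E$.

Section \ref{back} fixes the background, and Section \ref{exc} relates
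exceptional delays to step responses. Sections \ref{size} and \ref{pres}
prove the two sharp tests. Section \ref{inf} treats infinite-dimensional
outputs, and Section \ref{ball} treats the ball and the chain. Two
auxiliary lemmas are proved in the Appendix.

\section{Background on regular linear systems}\label{back}

We use the standard theory in \cite{TW,WeissT,WeissF}. Hilbert spaces are
complex and separable, $K$ and $c$ denote positive constants that may
change, and $\hat g(\xi)=\int e^{-i\xi t}g(t)\,dt$.

Let $A$ generate a $C_0$-semigroup on $Z$, and let
$\tilde A\in\mathcal L(Z,[D(A^*)]')$ be its extension. For
$C\in\mathcal L(D(A),Y)$ put
$C_\Lambda z=\lim_{\lambda\to+\infty}C\lambda(\lambda-A)^{-1}z$ whenever
the limit exists. Let $F\in\mathcal L(Y,[D(A^*)]')$. The triple $(A,F,C)$
is \emph{regular} if $F$ and $C$ are admissible and
$H(s)=C_\Lambda(s-\tilde A)^{-1}F$ is defined on $Y$ and bounded on a right
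half-plane. Then $H(\lambda)\to0$ strongly as $\lambda\to+\infty$, and
\begin{equation}\label{res}
H(s)-H(s')=(s'-s)C(s-A)^{-1}(s'-\tilde A)^{-1}F .
\end{equation}
Conversely, suppose that $F$ and $C$ are admissible and that a function
$H$, bounded on a right half-plane, satisfies \eqref{res} and tends
strongly to $0$ along the positive axis. Then the triple is regular with
transfer function $H$.

The gain $F$ \emph{detects} $(A,C)$ if the triple is regular, $(I-H)^{-1}$
is bounded on a right half-plane, and $A+FC_\Lambda$ generates an
exponentially stable semigroup. This is exponential detection in the sense
of \cite[Definition 2]{Feng}. The closed loop is then regular with transfer
function $(I-H)^{-1}-I$, which is analytic and bounded on $\re s\ge-\delta$
for some $\delta>0$.

\begin{definition}
Let $\omega_1\ge3/2$, $\omega_{n+1}-\omega_n\ge3$ for $n\ge1$, and
$\omega_{-n}=-\omega_n$. The associated \emph{modal pair} is
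\[
Z=\ell^2(\Z\setminus\{0\}),\qquad A=\diag(i\omega_n),\qquad
Cz=\sum_nz_n .
\]
\end{definition}

By Ingham's inequality, a modal pair is admissible and exactly observable
in time $3$, with absolute constants. Its admissible gains are the bounded
sequences $F=(\rho_n)$, and $C^*=(1)_n$.

\emph{The string} will mean the benchmark plant of \cite[Section 8]{Feng}
with boundary velocity measurement:
\[
w_{tt}=w_{\sigma\sigma}\ \text{ on }(0,1),\qquad
w(0,t)=w_\sigma(1,t)=0,\qquad C(w,w_t)=w_t(1,t).
\]
Let $\phi_n$ be its orthonormal eigenfunctions, with $\phi_n(1)=\sqrt2$. In
the unitary coordinates
$z_{\pm n}=(\langle w_t,\phi_n\rangle\pm i\omega_n\langle
w,\phi_n\rangle)/\sqrt2$, it is the modal pair with
$\omega_n=(n-\frac12)\pi$, $n\ge1$.

\begin{lemma}\label{detect}
Let $(A,C)$ be an orthogonal sum of at most countably many modal pairs,
indexed by $j$, with one output coordinate for each. Let
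$b_{j,n}=b_{j,-n}\in[\frac12,\frac32]$. Suppose that the functions
\[
\Gamma_j(s)=\sum_{n\ge1}\frac{2b_{j,n}s}{s^2+\omega_{j,n}^2}
\]
are uniformly bounded on $\re s\ge1$, and that $\Gamma_j(\lambda)\to1$ as
$\lambda\to+\infty$ for each $j$. Then the diagonal gain with components
$-\frac12(b_{j,n})_n$ detects $(A,C)$.
\end{lemma}

The proof is in the Appendix. We call $-\frac12C^*$ the \emph{collocated
gain}. The factor $\frac12$ accounts for the unit feedthrough of
$\Gamma_j$.

A \emph{gauge} is a continuous nondecreasing function $h$ on $[0,1]$,
vanishing only at $0$, such that $h(r)/r$ is nonincreasing. We use
Frostman's lemma \cite[Section II]{Carleson}: a Borel set has positive
$\Hm^h$-measure if and only if it carries a nonzero finite measure $m$ with
$m(I)\le Kh(|I|)$ for all intervals of length at most $1$.

\section{Exceptional delays and step responses}\label{exc}

On $L^2([0,\mu];Y)$ let $G_\mu=-d/dx$ with boundary condition $\psi(0)=0$.
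Let $B_\mu$ be the Dirac mass at $0$, and let $C_\mu$ be evaluation at
$\mu$. The observer of \cite[Section 7]{Feng} has the error operator
\begin{equation}\label{err}
\mathscr A=\begin{pmatrix}\tilde A&F_1C_{\mu\Lambda}\\
B_\mu C_\Lambda&\tilde G_\mu+F_2C_{\mu\Lambda}\end{pmatrix},
\qquad F_1=e^{\tilde A\mu}F .
\end{equation}
Its domain consists of the pairs in $D(C_\Lambda)\times D(C_{\mu\Lambda})$
that are mapped into $Z\times L^2([0,\mu];Y)$. The second gain is chosen
there as
\begin{equation}\label{F2}
F_2=-\big[B_\mu C_\Lambda+(s-\tilde G_\mu)\Psi_\mu\big]
(s-\tilde A)^{-1}F_1,\qquad (\Psi_\mu z)(x)=-C_\Lambda e^{-Ax}z .
\end{equation}
This formula uses $e^{-Ax}$. In all our examples $A$ generates a group.

\begin{definition}
For a regular triple $(A,F,C)$ and $\mu>0$, put
\[
Y_\mu=\{y\in Y\ |\ (s-\tilde A)^{-1}e^{\tilde A\mu}Fy\in D(C_\Lambda)\},
\qquad \E=\{\mu>0\ |\ Y_\mu\ne Y\}.
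\]
The elements of $\E$ are the \emph{exceptional delays}.
\end{definition}

By the resolvent identity, $Y_\mu$ does not depend on $s\in\rho(A)$. At an
exceptional delay, \eqref{F2} is not defined on all of $Y$. The next result
shows that, at least when $\dim Y<\infty$, no other choice of $F_2$ helps.

\begin{proposition}\label{nogen}
Suppose that $Y_\mu\ne Y$ and $\dim Y_\mu<\infty$. Then there is no
$F_2\in\mathcal L(Y,[D(G_\mu^*)]')$ for which $\mathscr A$ generates a
$C_0$-semigroup.
\end{proposition}

\begin{proof}
Otherwise there is an $s\in\rho(A)\cap\rho(\mathscr A)$. Given
$f\in L^2([0,\mu];Y)$, let $(z,\psi)=(s-\mathscr A)^{-1}(0,f)$ and
$v=C_{\mu\Lambda}\psi$. The first row gives $z=(s-\tilde A)^{-1}F_1v$.
Since $z\in D(C_\Lambda)$, we have $v\in Y_\mu$. The second row gives
$\psi=(s-G_\mu)^{-1}f+Lv$, where
\[
L=(s-\tilde G_\mu)^{-1}\big[B_\mu C_\Lambda(s-\tilde A)^{-1}F_1+F_2\big]
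\]
is linear on $Y_\mu$. Hence $Lv\in D(C_{\mu\Lambda})$ and
\[
C_\mu(s-G_\mu)^{-1}f=v-C_{\mu\Lambda}Lv .
\]
As $f$ varies, the left side fills $C_\mu D(G_\mu)=Y$. The right side stays
in a space of dimension at most $\dim Y_\mu<\dim Y$, a contradiction.
\end{proof}

Replacing $A$ by $A-\beta$, $\beta\in\R$, changes neither $D(C_\Lambda)$
nor $Y_\mu$. So we may assume $0\in\rho(A)$, and define
\[
\Phi(\lambda,\mu)=C\lambda(\lambda-A)^{-1}e^{A\mu}\tilde A^{-1}F,\qquad
g_y(t)=C_\Lambda e^{At}\tilde A^{-1}Fy\quad(t>0).
\]
The function $g_y\in L^2_{\rm loc}$ is the step response up to a constant.
We extend it by zero to $t<0$. For a function $g$, write
\[
M_\lambda g(t)=\lambda\int_0^\infty e^{-\lambda\sigma}g(t+\sigma)\,d\sigma,
\qquad
\D(g)=\{t\ |\ M_\lambda g(t)\text{ has no limit as }\lambda\to+\infty\}.
\]
The set $\D(g)$ is Borel. The Laplace transform formula for the output
gives $\Phi(\lambda,\mu)y=M_\lambda g_y(\mu)$. Therefore
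\begin{equation}\label{key}
y\notin Y_\mu\iff\mu\in\D(g_y),\qquad
\mu\notin\E\iff\Phi(\lambda,\mu)\text{ converges strongly}.
\end{equation}

The operator $M_\lambda$ has the Fourier multiplier
$\lambda/(\lambda-i\xi)$, and
\begin{equation}\label{mult}
\Big|\frac{\lambda}{\lambda-i\xi}-\mathbf 1_{|\xi|\le\lambda}\Big|
\le\min\Big(\frac{|\xi|}{\lambda},\frac{\lambda}{|\xi|}\Big).
\end{equation}
For a modal pair and $F=(\rho_n)$, this yields
\begin{equation}\label{partial}
\Big|\Phi(\lambda,\mu)-\sum_{|\omega_n|\le\lambda}
\frac{\rho_ne^{i\omega_n\mu}}{i\omega_n}\Big|
\le\sum_n|\rho_n|\min\Big(\frac1\lambda,\frac{\lambda}{\omega_n^2}\Big)
\le K\sup_n|\rho_n|,
\end{equation}
with an absolute constant $K$.

\section{Size of the exceptional set}\label{size}

For a finite measure $m$ on $\R$, let $m^*(r)$ be the supremum of $m(I)$
over intervals of length at most $r$. If $f\in L^2(\R;Y)$ has spectrum in
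$|\xi|\le2^{k+1}$, then
\begin{equation}\label{sample}
\int\|f\|^2dm\le10\cdot2^k\,m^*(2^{-k})\,\|f\|_{L^2}^2 .
\end{equation}
To see this, sum the inequality
$\sup_I\|f\|^2\le2|I|^{-1}\int_I\|f\|^2+2|I|\int_I\|f'\|^2$ over the dyadic
intervals of length $2^{-k}$, and use
$\|f'\|_{L^2}\le2^{k+1}\|f\|_{L^2}$.

\begin{lemma}\label{upper}
Let $(A,F,C)$ be regular and $y\in Y$. If $m$ is a finite measure on
$(0,\infty)$ with $\sum_{k\ge0}\sqrt{m^*(2^{-k})}<\infty$, then
$y\in Y_\mu$ for $m$-almost every $\mu$.
\end{lemma}

\begin{proof}
After shifting $A$, we may assume that $e^{At}$ is exponentially stable and
that $H$ is bounded on $\re s\ge0$. Then $g=g_y\in L^2(\R;Y)$, and
\eqref{res} gives
\[
\hat g(\xi)=\frac{H(i\xi)-H(0)}{i\xi}\,y,\qquad
\|\hat g(\xi)\|\le\frac{K}{1+|\xi|}.
\]
The part of $g$ with spectrum in $[-1,1]$ is bounded and continuous, so its
means converge everywhere. Let $g_k$ be the part with spectrum in
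$2^k\le|\xi|<2^{k+1}$, $k\ge0$. Then $\|g_k\|_{L^2}\le K2^{-k/2}$. On this
spectrum the multiplier of $\partial_\lambda M_\lambda$ has modulus at most
$2^{k+1}/(\lambda^2+4^k)$, whose integral over $\lambda>0$ is $\pi$. By
\eqref{sample} and the Cauchy--Schwarz inequality,
\[
\int\!\!\int_0^\infty\|\partial_\lambda M_\lambda g_k(\mu)\|\,
d\lambda\,dm(\mu)\le K\sqrt{m^*(2^{-k})}.
\]
Summing over $k$, we find that $\lambda\mapsto\sum_kM_\lambda g_k(\mu)$ has
finite variation for $m$-almost every $\mu$. It therefore converges, and
\eqref{key} gives the result.
\end{proof}

\begin{theorem}\label{T1}
Let $h$ be a gauge.

{\rm(i)} If \eqref{test} holds, then $\Hm^h(\E)=0$ for every regular triple
with $\dim Y<\infty$.

{\rm(ii)} If \eqref{test2} fails, there is a compact set $E\subset(0,1)$
with $\Hm^h(E)=0$ that is not contained in the exceptional set of any
regular triple with $\dim Y<\infty$.
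\end{theorem}

\begin{proof}
Applying Lemma \ref{upper} to a basis of $Y$ shows that $m(\E)=0$ for every
measure $m$ as in that lemma. Condition \eqref{test} is equivalent to
$\sum_k\sqrt{h(2^{-k})}<\infty$. So (i) follows from Frostman's lemma.

For (ii), we build a Cantor set whose $j$th generation consists of $N_j$
intervals of length $r_j$, starting from $[\frac14,\frac34]$. Given
generation $j-1$, choose $r_j$ so small that $\ell_j=\log(1/r_j)\ge1$
satisfies
\[
h(r_j)\ell_j^2\le8^{-j},\qquad 4^j\ell_j^2\ge N_{j-1},\qquad
4^{j+1}\ell_j^2r_j\le r_{j-1}.
\]
Let $N_j$ be the least multiple of $N_{j-1}$ with $N_j\ge4^j\ell_j^2$, so
that $N_j\le2\cdot4^j\ell_j^2$. Divide each interval of generation $j-1$
into $N_j/N_{j-1}$ equal cells. Each cell has length at least $2r_j$, and
we keep its concentric closed interval of length $r_j$.

The limit set $E$ is $\Hm^h$-null, because $N_jh(r_j)\le2^{1-j}$. Let $m$
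give mass $1/N_j$ to each interval of generation $j$. An interval overlaps
at most two cells that it does not contain, so
\[
m^*(r)\le\frac2{N_j}+\frac{r}{N_{j-1}r_{j-1}}.
\]
Hence
\[
\sum_{r_j<2^{-k}\le r_{j-1}}\sqrt{m^*(2^{-k})}
\le K\big(\ell_jN_j^{-1/2}+N_{j-1}^{-1/2}\big)\le K2^{-j}.
\]
Thus $m(\E)=0$ for every triple under consideration, while $m(E)=1$.
\end{proof}

\section{Gains with prescribed exceptional delays}\label{pres}

In this section we show that both parts of Theorem \ref{T1} are sharp. Let
$\PP$ be the space of real functions $g\in L^2(\R)$ such that
\[
\|g\|_\PP=\sup_\xi(1+|\xi|)|\hat g(\xi)|<\infty,\qquad
\xi\hat g(\xi)\to0\ \text{ as }|\xi|\to\infty .
\]
Put $S_Rg(t)=\frac1{2\pi}\int_{-R}^R\hat g(\xi)e^{i\xi t}d\xi$. Each
bounded measurable $a:[1,\infty)\to\mathbb C$ that tends to zero determines
an $f_a\in\PP$, with $\|f_a\|_\PP\le2\pi\sup|a|$, through
\[
S_Rf_a(t)=\re\int_1^Ra(\xi)e^{i\xi t}\,\frac{d\xi}{\xi},\qquad R\ge1 .
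\]

\begin{lemma}\label{P}
Let $g\in\PP$.

{\rm(i)} $\D(g)$ is the set of $t$ at which $S_Rg(t)$ has no finite limit.
In particular, $\D(g(-\,\cdot))=-\D(g)$.

{\rm(ii)} If $\chi\in C_c^\infty(\R)$ is real, then $\chi g\in\PP$,
$\|\chi g\|_\PP\le K_\chi\|g\|_\PP$, and
$\D(\chi g)=\D(g)\cap\{\chi\ne0\}$.
\end{lemma}

\begin{proof}
By \eqref{mult} and $\hat g(\xi)=o(1/|\xi|)$, the difference
$M_\lambda g-S_\lambda g$ tends to zero. This proves (i). The first two
claims of (ii) follow from $\widehat{\chi g}=\hat\chi*\hat g/(2\pi)$, the
inequality $1+|\xi|\le(1+|\eta|)(1+|\xi-\eta|)$, and dominated convergence.
The last follows from
\[
|M_\lambda(\chi g)(t)-\chi(t)M_\lambda g(t)|
\le\|\chi'\|_\infty\|g\|_{L^2}
\|\lambda\sigma e^{-\lambda\sigma}\|_{L^2(0,\infty)}=O(\lambda^{-1/2}).
\qedhere
\]
\end{proof}

\begin{lemma}\label{real}
Let $g\in\PP$ and $0<\varepsilon\le\frac12$. The string has a detecting
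gain
\begin{equation}\label{gain}
F=-\tfrac12(I+Q)C^*,\qquad Q=\diag(\epsilon_{|n|}),\qquad
\epsilon_n\in[-\varepsilon,\varepsilon],\qquad \epsilon_n\to0,
\end{equation}
such that a noninteger $\mu>0$ is exceptional if and only if
$\dist(\mu,2\Z)\in\D(g)$.
\end{lemma}

\begin{proof}
Multiply $g$ by a smooth function that is positive on $(0,1)$ and zero
elsewhere, and then by a small constant. By Lemma \ref{P} this preserves
$\D(g)\cap(0,1)$. So we may assume that $g$ is supported in $[0,1]$ and
that $\|g\|_\PP\le\varepsilon$. Put
\[
\epsilon_n=\omega_n\int_0^1g(t)\sin\omega_nt\,dt,\qquad
b_n=1+\epsilon_{|n|}.
\]
Then $|\epsilon_n|\le\varepsilon$ and $\epsilon_n\to0$. The functions
$\sqrt2\sin\omega_nt$ form an orthonormal basis of $L^2(0,1)$, so
\begin{equation}\label{q}
q(t):=2\sum_{n\ge1}b_n\frac{\sin\omega_nt}{\omega_n}
=1+g(t)+g(2-t)\ \text{ on }(0,2),\qquad q(t+2)=-q(t).
\end{equation}
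Let $\gamma(s)=\int_0^1e^{-st}g(t)\,dt$. Taking Laplace transforms in
\eqref{q} gives
\[
\Gamma(s)=\sum_{n\ge1}\frac{2b_ns}{s^2+\omega_n^2}
=\tanh s+\frac{s\gamma(s)+se^{-2s}\gamma(-s)}{1+e^{-2s}} .
\]
The last numerator is entire, is $O(1+|s|)$ on $\re s\ge0$, and is bounded
on the imaginary axis. By the Phragm\'en--Lindel\"of theorem it is bounded
on $\re s\ge0$. Hence $\Gamma$ is bounded on $\re s\ge1$. Also
$\Gamma(\lambda)\to1$, because $\epsilon_n\to0$. By Lemma \ref{detect}, $F$
detects the string.

The function $g_y$ for $y=1$ is $-q/2$. On each interval $(k,k+1)$, the
function $\pm q-1$ is a translate of $g$ or of $g(-\,\cdot)$. Convergence
of $M_\lambda q(\mu)$ depends only on $q$ near $\mu$. So the claim follows
from \eqref{key} and Lemma \ref{P}(i).
\end{proof}

The next lemma gives oscillation of size one at $N$ arbitrary points,
using a band of logarithmic length of order $\sqrt N$. No separation of the
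points is required. Its proof is in the Appendix.

\begin{lemma}\label{signs}
Let $t_1,\ldots,t_N\in\R$, $R\ge1$ and $L>0$. There is a measurable
function $a$ on $[R,Re^L]$ with $|a|\le2000\sqrt N/L$ such that, for each
$j$, some subinterval $J_j\subset[R,Re^L]$ satisfies
\[
\Big|\re\int_{J_j}a(\xi)e^{i\xi t_j}\,\frac{d\xi}{\xi}\Big|\ge1 .
\]
\end{lemma}

\begin{theorem}\label{T2}
Let $h$ be a gauge and $0<\varepsilon\le\frac12$.

{\rm(i)} If \eqref{test} fails, the string has a detecting gain
\eqref{gain} with $\Hm^h(\E)=\infty$.

{\rm(ii)} If \eqref{test2} holds, then for every
$E\subset(0,\infty)\setminus\N$ with $\Hm^h(E)=0$, the string has a
detecting gain \eqref{gain} with $E\subset\E$.
\end{theorem}

\begin{proof}
Proof of (i). By Lemma \ref{real} and periodicity, it suffices to find
$g\in\PP$ with $\Hm^h(\D(g)\cap(0,1))>0$. Normalize $h(1)=1$, and let $N_k$
be the largest power of $2$ not exceeding $1/h(2^{-k})$. Since $h(r)/r$ is
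nonincreasing, $N_{k+1}/N_k\in\{1,2\}$. Let
$\mathcal K=\{k\ |\ N_{k+1}=N_k\}$. The numbers $N_k$ with
$k\notin\mathcal K$ are distinct powers of $2$, so
$\sum_{k\in\mathcal K}N_k^{-1/2}=\infty$. Choose $\delta_k\in[0,1]$,
tending to zero and vanishing outside $\mathcal K$, such that
\[
\Sigma_n=\sum_{k<n}\delta_kN_k^{-1/2}\to\infty .
\]

We construct a random subset of $[0,1]$ whose $k$th generation consists of
$N_k$ dyadic intervals of length $2^{-k}$, labelled from left to right. If
$k\notin\mathcal K$, keep both halves of each interval. If
$k\in\mathcal K$, keep the left or right half of the $j$th interval
according to an independent fair bit $\eta_{k,j}\in\{0,1\}$. Let $m$ be the
natural probability measure on the limit set. For every outcome,
\begin{equation}\label{frost}
m^*(2^{-k})\le3/N_k\le6h(2^{-k}).
\end{equation}
In particular $m$ has no atoms and $m(I)\le12h(|I|)$.

Fix $k\in\mathcal K$ and $\xi\in[2^k,2^{k+1})$, and condition on the bits
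of all other levels. Then
\[
\hat m(\xi)=\sum_{j=1}^{N_k}e^{-i\xi\eta_{k,j}2^{-k-1}}\hat m_j(\xi),
\]
where each $m_j$ is a fixed measure of mass $1/N_k$ on an interval of
length $2^{-k-1}$. Thus $\hat m(\xi)=w+\sum_j\pm w_j$ with independent
signs, where
\[
|w_j|=\sin(\xi2^{-k-2})\,|\hat m_j(\xi)|
\ge\sin(\tfrac14)\cos(\tfrac12)/N_k .
\]
By symmetry and Khintchine's inequality,
$\EE|\hat m(\xi)|\ge\EE|\sum_j\pm w_j|\ge cN_k^{-1/2}$.

Put $a=\delta_k\hat m/|\hat m|$ on $[2^k,2^{k+1})$, with $a=0$ where
$\hat m=0$. Let $T_n=S_{2^n}f_a$. The last estimate gives
\[
\EE\int T_n\,dm
=\sum_{k<n}\delta_k\int_{2^k}^{2^{k+1}}\EE|\hat m(\xi)|\,\frac{d\xi}{\xi}
\ge c\Sigma_n .
\]
The $k$th dyadic block of $f_a$ has $L^2$-norm at most $K\delta_k2^{-k/2}$.
By \eqref{sample} and \eqref{frost}, $\|T_n\|_{L^2(m)}\le K\Sigma_n$ for
every outcome. For $V_n=\{T_n>c\Sigma_n/2\}$ we therefore have
\[
\int T_n\,dm\le c\Sigma_n/2+K\Sigma_n\,m(V_n)^{1/2}.
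\]
It follows that $\EE\,m(V_n)\ge(c/2K)^2$ for all large $n$. By the reverse
Fatou lemma, some outcome has $\limsup_nm(V_n)>0$, and hence
$m(\limsup_nV_n)>0$. On $\limsup_nV_n$ the sequence $T_n$ is unbounded. By
Lemma \ref{P}(i) and Frostman's lemma, $\Hm^h(\D(f_a)\cap(0,1))>0$.

Proof of (ii). The set $E'=\{\dist(\mu,2\Z)\ |\ \mu\in E\}$ is
$\Hm^h$-null. By \eqref{test2}, there are intervals $I_j$, with centres
$t_j$ and lengths in $(0,e^{-4}]$, that cover each point of $E'$ infinitely
often and satisfy $\sum_j\log^{-2}(1/|I_j|)<\infty$.

For $k\ge2$, let the $k$th group consist of the $N_k$ intervals with
$2^k\le\log(1/|I_j|)<2^{k+1}$. Then $N_k4^{-k}\to0$. Apply Lemma
\ref{signs} to the centres in this group, on the band
$[\exp2^{k-2},\exp2^{k-1}]$. These bands do not overlap. With $a=0$
elsewhere, we obtain one function $a$, which on the $k$th band satisfies
\[
|a|\le\alpha_k:=8000\sqrt{N_k}\,2^{-k}\to0 .
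\]
If $I_j$ belongs to the $k$th group and $t\in I_j$, then
\[
\Big|\re\int_{J_j}a(\xi)e^{i\xi t}\,\frac{d\xi}{\xi}\Big|
\ge1-\alpha_k|I_j|\exp2^{k-1}\ge1-\alpha_k .
\]
Each $t\in E'$ lies in intervals of infinitely many groups, so $S_Rf_a(t)$
violates the Cauchy criterion. Hence $E'\subset\D(f_a)$, and Lemma
\ref{real} completes the proof.
\end{proof}

\begin{remark}
The exclusion of the integers is only a choice of time unit. If
$\Hm^h(E)=0$, then $\bigcup_{n\ge1}E/n$ is Lebesgue null. For $L>0$ outside
this union, Theorem \ref{T2}(ii) applies to $E/L$, and rescaling time gives
the conclusion for $E$ and a string of length $L$. Theorems \ref{T1} and
\ref{T2} thus prove both equivalences stated in the Introduction. Since
there are dense $G_\delta$ sets of zero $\Hm^h$-measure, the exceptional
delays of the string can also be residual in $(0,\infty)$.
\end{remark}

\section{Infinite-dimensional outputs}\label{inf}

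By Lemma \ref{upper}, each single vector $y$ is excluded from $Y_\mu$ only
for a thin set of delays. When $\dim Y=\infty$, these thin sets can fill
the half-line.

\begin{theorem}\label{T3}
{\rm(i)} For every regular triple, $\E$ is the union of a $G_\delta$ set
and a set that is $\Hm^h$-null for all gauges satisfying \eqref{test}.

{\rm(ii)} Let $E$ be any $G_\delta$ subset of $(0,\infty)$. There are a
group generator $A$, an observation operator $C$ with $Y=\ell^2$, and a
detecting gain $F$ such that $\E=E$.
\end{theorem}

\begin{proof}
Proof of (i). Shift $A$ so that $e^{At}$ is exponentially stable, and let
$(y_j)$ be dense in $Y$. By \eqref{key} and the Banach--Steinhaus theorem,
\[
\E=\Big\{\mu>0\ \Big|\ \sup_{\lambda\ge1}\|\Phi(\lambda,\mu)\|=\infty\Big\}
\cup\bigcup_j\{\mu>0\ |\ y_j\notin Y_\mu\}.
\]
The first set is a $G_\delta$, because $\|\Phi(\lambda,\cdot)\|$ is lower
semicontinuous. The other sets are $\Hm^h$-null by Lemma \ref{upper} and
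Frostman's lemma.

Proof of (ii). Write $E=\bigcap_nO_n$ with $O_n\subset(0,\infty)$ open and
decreasing. Fix $x\in O_n$ and $0<r<1$ with $[x-2r,x+2r]\subset O_n$. There
is a real smooth function $g$, supported in $[x-r^2,x+r^2]$, such that
\begin{equation}\label{bump}
\|g\|_\PP\le\tfrac14,\qquad \sup|g|=|g(x)|=n+1 .
\end{equation}
Indeed, take a real smooth $\chi$ supported in $[-r^2/2,r^2/2]$ with
$\chi(0)=1$, and take $a=\mathbf 1_{[1,R]}$. Then $(\chi f_a)(0)=\log R$,
while $\|\chi f_a\|_\PP$ is bounded independently of $R$. Choose $R$ large,
translate a maximum point of $|\chi f_a|$ to $x$, and multiply by a
constant.

If $\mu\notin O_n$, the support of $g$ is at distance at least $r$ from
$\mu$. Since $\lambda e^{-\lambda\sigma}\le1/\sigma$,
\begin{equation}\label{far}
|M_\lambda g(\mu)|\le r^{-1}\|g\|_{L^1}\le\sqrt2\,\|g\|_{L^2}\le1
\qquad\text{for all }\lambda>0 .
\end{equation}
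For each $n$, countably many of the open sets $\{|g|>n\}$ cover $O_n$. List
the selected functions, for all $n$, as $g_1,g_2,\ldots$, adding zero
functions if necessary. By \eqref{bump} and \eqref{far},
\begin{equation}\label{E}
\sup_j\sup_{\lambda\ge2}|M_\lambda g_j(\mu)|=\infty\iff\mu\in E .
\end{equation}

Now let $Z=L^2(\R;\ell^2)$, $Az=z'-z$ and $Cz=z(0)$. Thus
$e^{At}z=e^{-t}z(\cdot+t)$, and $C$ is admissible. Put
$F=\tilde A\mathsf R$, where $\mathsf Ry=(y_jg_j)_j$ defines a bounded
operator from $\ell^2$ to $Z$. The components of $F$ are the functions
$g_j'-g_j$, whose Fourier transforms are bounded by $\frac14$. By
Plancherel's theorem, $F$ is admissible. The functions
\[
H_j(s)=\int_0^\infty e^{-(s+1)t}(g_j'-g_j)(t)\,dt
\]
are bounded by $\frac14$ on $\re s\ge-1$ and tend to zero as $s\to+\infty$.
So the triple is regular, with $H=\diag(H_j)$, and $(I-H)^{-1}$ is bounded
on $\re s\ge0$. As $e^{At}$ is exponentially stable, every closed-loop
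output, and hence every closed-loop trajectory, is square integrable on
$(0,\infty)$. By Datko's theorem, $F$ detects $(A,C)$.

Finally,
\[
\Phi(\lambda,\mu)=e^{-\mu}\frac{\lambda}{\lambda+1}
\diag\big(M_{\lambda+1}g_j(\mu)\big).
\]
Each entry converges. So $\Phi(\lambda,\mu)$ converges strongly if and only
if it is bounded for $\lambda\ge1$. By \eqref{E}, $\E=E$.
\end{proof}

\begin{remark}
Taking $E=(0,\infty)$ and $B=F$ gives a system that satisfies the
hypotheses of \cite[Corollary 7.1]{Feng}, although the gain \eqref{F2}
exists for no delay. The proof of that corollary uses the inclusion
$e^{A\mu}Z\subset D(C_\Lambda)$ for almost every $\mu$. Admissibility gives
this only for one vector at a time, which suffices when $\dim Y<\infty$.
\end{remark}

\section{Application to the wave equation in a ball}\label{ball}

Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$, and consider
\begin{equation}\label{wave}
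w_{tt}=\Delta w\ \text{ in }\Omega,\qquad w|_{\partial\Omega}=0,\qquad
C(w,w_t)=\partial_{\mathbf n}w|_{\partial\Omega},
\end{equation}
with $Z=H_0^1(\Omega)\times L^2(\Omega)$ and $Y=L^2(\partial\Omega)$.

Fix an orthonormal basis of spherical harmonics. To a basis element
$\mathcal Y$ of degree $\ell$ there corresponds the order
$\nu=\ell+d/2-1$. The associated frequencies $\omega_n$ are the positive
zeros of $J_\nu$, and the normalized eigenfunctions can be chosen with
$\partial_{\mathbf n}\phi_n=\sqrt2\,\omega_n\mathcal Y$. In the coordinates
$z_{\pm n}=(\omega_n\langle w,\phi_n\rangle\mp i\langle
w_t,\phi_n\rangle)/\sqrt2$, system \eqref{wave} is an orthogonal sum of
modal pairs $(A_\nu,C_\nu)$. We call a gain \emph{diagonal} if it respects
this decomposition.

The pair $(A_0,C_0)$ is also the hanging chain $w_{tt}=(xw_x)_x$,
$0<x<\frac14$, with the transverse force measured at the suspension point,
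up to a constant factor. This follows from the substitution $r=2\sqrt x$.

We use the following classical facts \cite{Watson}, for
$\nu\in\{0,\frac12,1,\ldots\}$. The gaps between zeros are at least $3$,
$\omega_1>\max(\nu,2)$, and $\sum_{n\ge1}\omega_n^{-2}=1/(4\nu+4)$. For
fixed $\nu$,
\begin{equation}\label{mcm}
\omega_n=n\pi+\theta+O(1/n),\qquad \theta=(2\nu-1)\pi/4 .
\end{equation}
The function $W(s)=\prod_{n\ge1}(1+s^2/\omega_n^2)$ is a constant multiple
of $s^{-\nu}I_\nu(s)$. Hence
\[
\Gamma_\nu(s)=\frac{W'(s)}{W(s)}
=\sum_{n\ge1}\frac{2s}{s^2+\omega_n^2}
\]
tends to $1$ as $s\to+\infty$ and satisfies
$\Gamma_\nu'+\Gamma_\nu^2+(2\nu+1)\Gamma_\nu/s=1$.

These functions are uniformly bounded on $\re s\ge1$. Indeed, the gap
condition gives $|\Gamma_\nu'|\le K$ there. If $|s|\ge(\nu+1)/4$, the
differential equation gives $|\Gamma_\nu|^2\le K+8|\Gamma_\nu|$. Otherwise
$|s|\le\omega_1/2$, and
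$|\Gamma_\nu|\le\frac83|s|\sum_{n\ge1}\omega_n^{-2}\le1$. By Lemma
\ref{detect}, the collocated gain detects \eqref{wave} and each pair
$(A_\nu,C_\nu)$. Regularity for general smooth domains is due to Guo and
Zhang \cite{GZ}.

The first lemma says that exponential stability forces the modal gains to
have a negative logarithmic average.

\begin{lemma}\label{trace}
Let $F=(\rho_n)$ be any gain that detects $(A_\nu,C_\nu)$. There are
$c,K>0$ such that
\[
\sum_{|\omega_n|\le R}\frac{\re\rho_n}{|\omega_n|}\le-c\log R+K,
\qquad R\ge1 .
\]
\end{lemma}

\begin{proof}
The sequence $(\rho_n)$ is bounded. No $\rho_n$ vanishes, since otherwise
$|z_n(t)|$ would be constant in the closed loop. By \eqref{res},
\begin{equation}\label{Hd}
H(s)-H(s')=\sum_n\rho_n
\Big(\frac1{s-i\omega_n}-\frac1{s'-i\omega_n}\Big).
\end{equation}
So $H$ is meromorphic, with a simple pole at each $i\omega_n$. Choose
$0<\delta\le\frac12$ such that $(1-H)^{-1}$ is bounded on $\re s\ge-\delta$.
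The entire function $D=W(1-H)$ has no zero in this half-plane. Therefore
\[
U(s)=\frac{\overline{D(-\bar s-\delta)}}{D(s)}
=\frac{W(s+\delta)}{W(s)}\cdot
\frac{\overline{1-H(-\bar s-\delta)}}{1-H(s)}
\]
is analytic on $\re s\ge-\delta/2$ and has modulus one on the boundary
line.

Let $s$ have distance at least $\frac12$ from all the poles. Then
\eqref{Hd} with $s'=1$ and the Cauchy--Schwarz inequality give
$|H(s)|\le K(1+|s|)$. If also $\re s\ge-1$, the same argument with $s'=s+2$
gives $|\Gamma_\nu(s)|\le K$. Since
\[
\frac{W(s+\delta)}{W(s)}=\exp\int_0^\delta\Gamma_\nu(s+\sigma)\,d\sigma,
\]
we obtain $|U(s)|\le K(1+|s|)$ in the half-plane $\re s\ge-\delta/2$,
outside the disjoint discs $|s-i\omega_n|<1$. The maximum principle extends
this bound to the parts of the discs in that half-plane. By the
Phragm\'en--Lindel\"of theorem, $|U|\le1$.

Take $s=\lambda\to+\infty$. Since $H(\lambda)\to0$ and
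$\Gamma_\nu(\lambda)\to1$, we get
$\limsup_{\lambda\to+\infty}|1-H(-\lambda)|\le e^{-\delta}$. For large
$\lambda$, \eqref{Hd} now gives
\[
\sum_n\re\rho_n\,\frac{2\lambda}{\lambda^2+\omega_n^2}
=\re\big(H(\lambda)-H(-\lambda)\big)\le-\frac{1-e^{-\delta}}2 .
\]
Divide by $\lambda$ and integrate over $(0,R)$ to obtain
\[
\sum_n\frac{\re\rho_n}{|\omega_n|}\,2\arctan\frac{R}{|\omega_n|}
\le-c\log R+K .
\]
For $\omega>0$ we have
$|2\arctan(R/\omega)-\pi\mathbf 1_{\omega\le R}|\le2\min(\omega/R,R/\omega)$.
The resulting error is bounded as in \eqref{partial}, and the lemma
follows.
\end{proof}

\begin{lemma}\label{unif}
Fix $\mu>0$. The sums
$\sum_{0<\omega_n\le R}\sin(\mu\omega_n)/\omega_n$ are bounded uniformly in
$R$ and in all orders $\nu\ge1$ for which either $\mu\notin2\N$ or
$\sin\mu\theta=0$.
\end{lemma}

\begin{proof}
We use the Kusmin--Landau inequality \cite{Mordell}. If the differences
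$x_{n+1}-x_n$ are monotone and lie in an interval at distance at least
$\vartheta>0$ from $2\pi\Z$, then $|\sum e^{ix_n}|\le4/\vartheta$. By
partial summation, if $x_n=\mu\omega_n$ has this property on a block of
consecutive indices with $\omega_n\ge X$, then
\begin{equation}\label{KL}
\Big|\sum e^{i\mu\omega_n}/\omega_n\Big|\le\frac{4}{\vartheta X}.
\end{equation}

The function $\sqrt xJ_\nu(x)$ solves $f''+(1-\kappa/x^2)f=0$ with
$\kappa=\nu^2-\frac14$. Sturm's comparison theorem gives
\[
\pi(1-\kappa/\omega_{n+1}^2)^{-1/2}\le\omega_{n+1}-\omega_n
\le\pi(1-\kappa/\omega_n^2)^{-1/2}.
\]
So $\Delta_n=\omega_{n+1}-\omega_n-\pi$ is positive and nonincreasing. If
$\omega_n\ge2\nu$, then $\omega_{n+1}\le3\omega_n$ and
\begin{equation}\label{gap}
\frac{\nu^2}{8\omega_n^2}\le\Delta_n\le\frac{\pi\nu^2}{\omega_n^2}.
\end{equation}

Let $\vartheta_0=\frac12\dist(\pi\mu,2\pi\Z)$ if $\mu\notin2\N$, and
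$\vartheta_0=\pi$ otherwise. Choose $K_0\ge2$, depending only on $\mu$,
such that $\mu\Delta_n\le\vartheta_0$ whenever $\omega_n\ge K_0\nu$. The
terms with $\omega_n<K_0\nu$ contribute at most $K_0$, since there are at
most $K_0\nu$ of them and each is at most $1/\nu$ in modulus. If
$\mu\notin2\N$, then \eqref{KL} with $\vartheta=\vartheta_0$ bounds the
rest.

Suppose that $\mu\in2\N$ and $\sin\mu\theta=0$. On a block
$X\le\omega_n<2X$ with $X\ge K_0\nu$, we may take
$\vartheta=\mu\nu^2/(32X^2)$ in \eqref{KL}. The block, or any initial part
of it, then contributes at most $KX/\nu^2$. The blocks with
$X=2^pK_0\nu<\nu^2$, $p\ge0$, therefore have a bounded total. The remaining
terms have $\omega_n\ge\max(\nu^2,K_0\nu)$. For these, \eqref{mcm} and
\eqref{gap} give
\[
0\le n\pi+\theta-\omega_n=\sum_{p\ge n}\Delta_p\le K\nu^2/\omega_n .
\]
Since $\sin\mu(n\pi+\theta)=0$, their total is at most
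$K\sum_{\omega_n\ge\nu^2}\nu^2/\omega_n^2\le K$.
\end{proof}

\begin{theorem}\label{T4}
Let $\mathcal T=\{2,6,10,\ldots\}$.

{\rm(i)} For system \eqref{wave} with the collocated gain,
$\E=\emptyset$ if $d$ is odd and $\E=\mathcal T$ if $d$ is even. For the
hanging chain with the collocated gain, $\E=\mathcal T$.

{\rm(ii)} Let $\mu\in\mathcal T$. Then $Y_\mu=\{0\}$ for every detecting
gain of the hanging chain, and for every diagonal detecting gain of
\eqref{wave} with $d$ even. In these cases no choice of $F_2$ makes the
operator \eqref{err} a generator.
\end{theorem}

\begin{proof}
We begin with (ii). The order $\nu$ is an integer and $\mu/2$ is odd, so
$e^{i\mu\theta}=\varsigma i$ with $\varsigma\in\{1,-1\}$. By \eqref{mcm}
and $\omega_{-n}=-\omega_n$,
\[
\frac{e^{i\mu\omega_n}}{i\omega_n}=\frac{\varsigma}{|\omega_n|}+O(n^{-2})
\qquad\text{for both signs of }n .
\]
For any gain that detects $(A_\nu,C_\nu)$, Lemma \ref{trace} and
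\eqref{partial} give
\begin{equation}\label{log}
|\Phi(\lambda,\mu)|\ge c\log\lambda-K .
\end{equation}
This settles the chain. Each component of a diagonal detecting gain of
\eqref{wave} detects its own modal pair. So \eqref{log} holds in every
component, and $\Phi(\lambda,\mu)y$ diverges for all $y\ne0$. The last
claim follows from Proposition \ref{nogen}.

For (i), it remains to show that $\mu\notin\E$ when $d$ is odd or
$\mu\notin\mathcal T$. In these cases, for every order that occurs, either
$\mu\notin2\N$ or $\sin\mu\theta=0$. In the component of order $\nu$, the
function $g_y$ for $y=1$ is $-\sum_{n\ge1}\sin(\omega_nt)/\omega_n$. By
\eqref{mcm}, it differs by a continuous function from
\[
-\frac1\pi\sum_{n\ge1}\frac{\sin(n\pi+\theta)t}{n}
=-\frac{\cos\theta t}{\pi}\sum_{n\ge1}\frac{\sin n\pi t}{n}
+\frac{\sin\theta t}{\pi}\log\Big|2\sin\frac{\pi t}2\Big| .
\]
The series on the right is a sawtooth function. The logarithm is singular
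only at even integers, and if $\mu$ is one of them then $\sin\mu\theta=0$.
So $g_y$ has a finite right limit at $\mu$, and each diagonal entry of
$\Phi(\lambda,\mu)$ converges. This completes the proof for the chain.

For the ball, Lemma \ref{unif} and \eqref{partial} bound the entries with
$\nu\ge1$ uniformly. Only finitely many entries have $\nu<1$. Thus
$\Phi(\lambda,\mu)$ is bounded for $\lambda\ge1$ and converges strongly.
\end{proof}

\begin{remark}
The obstruction is visible in modal approximations. Let $F^R$ be the
truncation of a detecting gain of the chain to $|\omega_n|\le R$. The
corresponding finite-dimensional gain in the delay line is
$Ce^{A(\mu-x)}F^R$. For real $\varphi\in H^1(0,\mu)$ with $\varphi(\mu)=0$,
\[
\int_0^\mu Ce^{A(\mu-x)}F^R\varphi(x)\,dx
=Ce^{A\mu}A^{-1}F^R\varphi(0)
+\int_0^\mu Ce^{A(\mu-x)}A^{-1}F^R\varphi'(x)\,dx .
\]
The last integral is bounded in $R$, by admissibility. If $\mu\in\mathcal T$
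and $\varphi(0)\ne0$, the first term on the right grows at least like
$\log R$, by \eqref{partial} and \eqref{log}. So these gains are unbounded
in $[D(G_\mu^*)]'$.
\end{remark}

\begin{remark}
Exceptional delays obstruct the design \eqref{err}, and not state
estimation as such. One can still run the delay-free observer to estimate
$z(t-\mu)$ and then propagate the estimate with the model, in the spirit of
\cite{GXH,MG}. We make no claim about gains $F_1$ that are not of the form
$e^{\tilde A\mu}F$ with $F$ detecting, or about nondiagonal gains in the
ball.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{detect}]
Admissibility of $F$ and $C$, and exact observability in time $3$, follow
from Ingham's inequality in each component. The function
$H=\frac12\diag(1-\Gamma_j)$ satisfies \eqref{res}, is bounded on
$\re s\ge1$, and tends strongly to zero. So the triple is regular. Since
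$\re\Gamma_j\ge0$ on the right half-plane, $I-H=\frac12\diag(1+\Gamma_j)$
has an inverse of norm at most $2$ there. Hence $A+FC_\Lambda$ is a
generator.

For stability we use the energy argument of Haraux \cite{Haraux}. Take a
classical closed-loop solution, put $v=C_\Lambda z$, and consider one
component, dropping the index $j$. Since $\tilde Az-\frac12bv\in Z$,
\[
z=z^0+\tfrac12v\tilde A^{-1}b,\qquad z^0\in D(A).
\]
We have $C_\Lambda\tilde A^{-1}b=2H(0)=1$, so $Cz^0=v/2$. The symmetric
partial sums of $\tilde A^{-1}b=(b_n/(i\omega_n))$ vanish, so
$\sum_{|n|\le N}z_n\to v/2$. From $\dot z_n=i\omega_nz_n-\frac12b_nv$ we
obtain
\[
\frac{d}{dt}\sum_n\frac{|z_n|^2}{b_n}
=-\lim_{N\to\infty}\re\Big(\bar v\sum_{|n|\le N}z_n\Big)=-\frac{|v|^2}2 .
\]
Summing over the components gives an equivalent norm $\|\cdot\|_b$ with
\[
\|z(0)\|_b^2-\|z(3)\|_b^2=\tfrac12\int_0^3\|v\|^2dt .
\]
On the other hand, $C_\Lambda e^{A\cdot}z(0)=v-\mathbb Fv$, where
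$\mathbb F$ is the input-output map, which is bounded on $L^2(0,3;Y)$.
Exact observability gives $\|z(0)\|_b^2\le K\int_0^3\|v\|^2dt$. The
closed-loop semigroup at time $3$ is therefore a strict contraction for
$\|\cdot\|_b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{signs}]
We first treat a quarter of the points. Let $dp=d\xi/(L\xi)$, a probability
measure on $[R,Re^L]$. Put $e_j(\xi)=e^{-i\xi t_j}$ and take independent
random signs $\eta_j$. Define
\[
X=N^{-1/2}\sum_j\eta_je_j,\qquad \Theta(w)=\frac{w}{\sqrt{1+|w|^2}},\qquad
\beta_j=\re\int\Theta(X)\bar e_j\,dp .
\]
Then $|\Theta|\le1$. As a map of $\R^2$, $\Theta$ has a symmetric
derivative bounded below by $(1+|w|^2)^{-3/2}$.

Fix $j$ and put $X'=X-N^{-1/2}\eta_je_j$. Since $\EE\int|X'|^2dp\le1$,
Markov's inequality shows that $p(|X'|\le4)\ge\frac12$ with probability at
least $\frac12$. This event does not depend on $\eta_j$. On it, changing
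$\eta_j$ from $-1$ to $1$ increases $\beta_j$ by at least
\[
2N^{-1/2}\cdot26^{-3/2}\cdot\tfrac12\ge\frac1{133\sqrt N}.
\]
Hence $|\beta_j|\ge1/(266\sqrt N)$ with probability at least $\frac14$. For
some choice of signs, therefore,
\begin{equation}\label{quarter}
\Big|\re\int_R^{Re^L}\Theta(X)e^{i\xi t_j}\,\frac{d\xi}{\xi}\Big|
\ge\frac{L}{266\sqrt N}\quad\text{for at least }N/4\text{ indices }j .
\end{equation}

Now let $\varrho=\sqrt3/2$, and divide $[R,Re^L]$ into consecutive bands of
logarithmic lengths $(1-\varrho)\varrho^kL$, $k\ge0$. On the $k$th band,
apply \eqref{quarter} to the points not yet treated. By induction there are
at most $\varrho^{2k}N$ of them, so the process ends after finitely many
steps. On each band used, let $a$ be the resulting function $\Theta(X)$
multiplied by $2000\sqrt N/L$, and let $a=0$ elsewhere. If $t_j$ is treated
on the band $J_j$, its integral over $J_j$ has real part of modulus at
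least $2000(1-\varrho)/266>1$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bang} T. Bang, A solution of the ``plank problem'', \emph{Proc.
Amer. Math. Soc.} 2 (1951), 990--993.
\bibitem{Beurling} A. Beurling, Ensembles exceptionnels, \emph{Acta Math.}
72 (1940), 1--13.
\bibitem{Carleson} L. Carleson, \emph{Selected Problems on Exceptional
Sets}, Van Nostrand, 1967.
\bibitem{EHP} P. Erd\H os, F. Herzog and G. Piranian, Sets of divergence of
Taylor series and of trigonometric series, \emph{Math. Scand.} 2 (1954),
262--266.
\bibitem{Feng} H. Feng, Delay compensation for regular linear systems,
arXiv:2009.02046. All citations refer to the version of September 2020.
\bibitem{GXH} B.-Z. Guo, C.-Z. Xu and H. Hammouri, Output feedback
stabilization of a one-dimensional wave equation with an arbitrary time
delay in boundary observation, \emph{ESAIM Control Optim. Calc. Var.} 18
(2012), 22--35.
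\bibitem{GZ} B.-Z. Guo and X. Zhang, The regularity of the wave equation
with partial Dirichlet control and colocated observation, \emph{SIAM J.
Control Optim.} 44 (2005), 1598--1613.
\bibitem{Haraux} A. Haraux, Une remarque sur la stabilisation de certains
syst\`emes du deuxi\`eme ordre en temps, \emph{Portugal. Math.} 46 (1989),
245--258.
\bibitem{HP} P. Hashash and A. Poliakovsky, Fine properties of Besov
functions $B^r_{q,\infty}$ in metric spaces, arXiv:2603.12954.
\bibitem{Karak} N. Karak, Triebel--Lizorkin capacity and Hausdorff measure
in metric spaces, arXiv:1910.03920.
\bibitem{KS} M. Krstic and A. Smyshlyaev, Backstepping boundary control for
first-order hyperbolic PDEs and application to systems with actuator and
sensor delays, \emph{Systems Control Lett.} 57 (2008), 750--758.
\bibitem{Levin} B. Ya. Levin, \emph{Distribution of Zeros of Entire
Functions}, Amer. Math. Soc., 1980.
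\bibitem{MG} Z.-D. Mei and B.-Z. Guo, Stabilization for
infinite-dimensional linear systems with bounded control and time delayed
observation, \emph{Systems Control Lett.} 134 (2019).
\bibitem{Mordell} L. J. Mordell, On the Kusmin--Landau inequality for
exponential sums, \emph{Acta Arith.} 4 (1958), 3--9.
\bibitem{Nat} V. Natarajan, Compensating PDE actuator and sensor dynamics
using Sylvester equation, arXiv:2010.00615.
\bibitem{Nazarov} F. L. Nazarov, The Bang solution of the coefficient
problem, \emph{St. Petersburg Math. J.} 9 (1998), 407--419.
\bibitem{Netrusov} Yu. V. Netrusov, Estimates of capacities associated with
Besov spaces, \emph{Zap. Nauchn. Sem. POMI} 201 (1992), 124--156.
\bibitem{Smith} O. J. M. Smith, A controller to overcome dead time,
\emph{ISA J.} 6 (1959), 28--33.
\bibitem{Taylor} S. J. Taylor, On the connexion between Hausdorff measures
and generalized capacity, \emph{Proc. Cambridge Philos. Soc.} 57 (1961),
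524--531.
\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for
Operator Semigroups}, Birkh\"auser, 2009.
\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel
Functions}, 2nd ed., Cambridge Univ. Press, 1944.
\bibitem{WeissT} G. Weiss, Transfer functions of regular linear systems.
Part I: Characterizations of regularity, \emph{Trans. Amer. Math. Soc.} 342
(1994), 827--854.
\bibitem{WeissF} G. Weiss, Regular linear systems with feedback,
\emph{Math. Control Signals Systems} 7 (1994), 23--57.
\end{thebibliography}
\end{document}
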